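# Sharing disjunctions among recursive aggregates: the price of modularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answer set solvers handle recursive non-convex aggregates by rewriting them into monotone aggregates and disjunctive rules. The modular rewriting of Alviano, Faber and Gebser has linear size, but it gives every aggregate disjunctive rules of its own. Thus $M$ aggregates with $n$ elements may produce $Mn$ such rules, even if they all range over the same $N$ atoms. This paper determines how much can be saved by sharing. It considers faithful rewritings that replace each aggregate by an atom and by rules depending on that aggregate alone, and it measures disjunction in binary disjunctive rules. Suppose that $N\ge n^{16}$, that $N^2\le M\le N^t$ for a fixed $t$, and that the rules emitted for one aggregate may have size $cn$. Then $\Theta(Mn/c)$ disjunctions are necessary and sufficient in the worst case, for all $c$ between a constant and a small multiple of $\min(n,\log N)$. For these parameters, no such rewriting of linear size improves on the known one by more than a constant factor. Size $O(n\log N)$, in contrast, allows for one disjunctive rule per atom, whatever the number of aggregates. The lower bound needs no complexity assumption.

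## 1 Introduction

Aggregates let a rule of an answer set program refer to a whole set of atoms at once. When an aggregate is recursive and non-convex, reasoning under the semantics of Faber et al. (2011) and Ferraris (2011) may rise to the second level of the polynomial hierarchy. Alviano, Faber and Gebser (2015), hereafter AFG, showed how to reach this level with the constructs that solvers accept. They gave a polynomial, faithful and modular rewriting into monotone aggregates and disjunctive rules, which was adopted in the grounder GRINGO.

The rewriting represents the falsity of an aggregated atom $p$ by a fresh atom $p^F$, and it chooses between the two by a disjunctive rule. AFG require the fresh atoms of different aggregates to be distinct. This is costly when aggregates overlap, as they tend to do after grounding. For example, a rule of the form
$$h(X,Y,Z)\leftarrow \mathrm{SUM}[1:p(X),\,1:p(Y),\,-1:p(Z)]\neq 0$$
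yields $\Theta(N^3)$ ground aggregates over $N$ atoms $p(\cdot)$. If $p$ depends on $h$, the rewriting introduces $\Theta(N^3)$ disjunctive rules, although a subset of the aggregated atoms is described by $N$ binary choices.

The question addressed here is whether aggregates can share their disjunctions while still being rewritten independently of one another. The answer depends on the size of the *module*, that is, of the set of rules emitted for one aggregate. Consider $M$ aggregates with $n$ elements each over $N$ atoms, where $N\ge n^{16}$ and $N^2\le M\le N^t$ for a fixed $t$. For suitable constants $c_0$ and $\varepsilon>0$, the worst case is as follows.

| Size of a module | Disjunctions in the output |
|---|---|
| $O(n)$, rewriting of AFG | $Mn$ |
| $cn$, for $c_0\le c\le\varepsilon\min(n,\log N)$ | $\Theta(Mn/c)$, necessary and sufficient |
| $O(n^2)$ | at most $N^2$ |
| $O(n\log N)$ | at most $N$ |

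Hence the rewriting of AFG lies at one end of an optimal trade-off. The trade-off stops abruptly at size $\Theta(n\min(n,\log N))$, where a constant factor in size separates at least $M$ disjunctions from a number independent of $M$.

The main result is the lower bound. It concerns rewritings that leave the rest of the program untouched, and whose module for an aggregate mentions no input atoms other than those of the aggregate. Modules may otherwise be arbitrary: they can share auxiliary atoms in any pattern, depend on the names of atoms, and take any time to compute. The bound holds already for counts with the operator $\neq$. No attempt is made to optimize its constants or the exponent 16.

Sections 3.1–3.3 present two rewritings that share disjunctions, and Section 3.4 states their properties, which hold without restrictions on $n$, $N$ and $M$. The lower bound is given in Section 3.5, followed by related work and conclusions. All proofs are in the appendix.

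## 2 Background

We use the language of AFG. Atoms are divided into *input atoms* $p_1,p_2,\dots$ and *auxiliary atoms*, and $\bot$ is always false. A propositional literal is an atom or $\bot$, preceded by any number of negations ${\sim}$. An aggregate has the form
$$\mathrm{SUM}[w_1:l_1,\dots,w_n:l_n]\odot b ,$$
with integers $w_i$ and $b$, propositional literals $l_i$, and $\odot\in\{>,\neq\}$. It is true in a set $I$ of atoms if the weights of the literals true in $I$ add up to a number in relation $\odot$ to $b$. AFG map the other common aggregates to conjunctions of such sums. For a set $X$ of atoms, $\mathrm{COUNT}[X]$ abbreviates the sum over $X$ with unit weights.

A rule $r$ has a set $H(r)$ of atoms as its head, read disjunctively, and a conjunction of propositional literals and aggregates as its body. It is *disjunctive* if $|H(r)|\ge2$. A program is a finite set of rules. We write $\mathit{At}(\cdot)$ and $\mathit{Ag}(\cdot)$ for the atoms and the aggregates occurring in an expression. The *input part* of a set of atoms consists of its input atoms.

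For an expression $\pi$, let $F(I,\pi)$ result from replacing every negated literal, also within aggregates, by its truth value in $I$. The *reduct* $F(I,\Pi)$ of a program consists of the rules $F(I,r)$ for those $r\in\Pi$ whose body is true in $I$. A model $I$ of $\Pi$ is *stable* if no proper subset of $I$ is a model of $F(I,\Pi)$. We write $\Pi\equiv_V\Pi'$ if the two programs have equally many stable models, and these have the same restrictions to $V$.

**Example 1.** Let $A_1$ be $\mathrm{COUNT}[p,q]\neq1$, let $A_2$ be $\mathrm{COUNT}[q]\ne0$, and let
$$\Pi_1:=\{p\leftarrow A_1,\quad q\leftarrow,\quad z\leftarrow A_2\}.$$
The only stable model of $\Pi_1$ is $\{q,z\}$. The model $\{p,q,z\}$ is not stable, because $\{q,z\}$ satisfies its reduct. ■

A program is *lparse-like* if its aggregates use only $>$ and non-negative weights. The bodies in its reducts are then monotone. The *size* $\|P\|$ of a program $P$ is its number of occurrences of atoms. Its *disjunction cost* is
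$$d(P):=\sum_{r\in P,\ |H(r)|\ge2}\log|H(r)| ,$$
where logarithms are binary. If no head has more than two atoms, as in the rules introduced by AFG and in this paper, $d(P)$ is the number of disjunctive rules.

A *scheme* $R$ associates every aggregate $A$ over input atoms with an lparse-like program $R(A)$, called its *module*, and with an auxiliary atom $\mathit{aux}_A$ of $R(A)$. All input atoms of $R(A)$ must occur in $A$. Different modules may have atoms and rules in common.

For a program $\Pi$ over input atoms, $R[\Pi]$ is obtained by replacing each $A\in\mathit{Ag}(\Pi)$ by $\mathit{aux}_A$ and adding $R(A)$. Schemes are modular in the sense that $R[\Pi\cup\Pi']=R[\Pi]\cup R[\Pi']$. A scheme is *faithful* if $\Pi\equiv_{\mathit{At}(\Pi)}R[\Pi]$ for all $\Pi$.

The modular rewriting of AFG is a faithful scheme. For $\mathrm{COUNT}[X]\neq b$ with $|X|=n$, its module has size $O(n)$ and contains $n$ disjunctive rules, none of which belongs to another module.

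## 3 Compilation

The obvious way to share disjunctions is to use the same atom $p^F$ in all modules of AFG. This is unsound.

**Example 2.** The module of AFG for $A_1$ from Example 1 consists of
$$\mathit{aux}_1\leftarrow\mathrm{SUM}[1:p,1:q]>1\qquad \mathit{aux}_1\leftarrow\mathrm{SUM}[1:p^F,1:q^F]>1$$
and of the rules $x^F\leftarrow{\sim}x$, $\;x^F\leftarrow\mathit{aux}_1$, and $x\vee x^F\leftarrow{\sim}{\sim}\mathit{aux}_1$ for $x\in\{p,q\}$. The module for $A_2$ includes $\mathit{aux}_2\leftarrow\mathrm{SUM}[1:q]>0$ and $q^F\leftarrow\mathit{aux}_2$. If the two modules use the same $q^F$, the fact $q$ yields $q^F$. Then either of $p$ and $p^F$ yields $\mathit{aux}_1$, and $\{p,q,z\}$ wrongly extends to a stable model. ■

The fault is that one aggregate makes $q^F$ true while another still relies on its falsity. The schemes below therefore let this step, known as *saturation*, depend on whether atoms have been dropped from the candidate model, and not on the truth of an aggregate.

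### 3.1 Separating flags from sums

Each of our modules has two parts. The first defines a *flag* $p^F_A$ for every $p\in\mathit{At}(A)$. The second evaluates $A$ by means of these flags, following AFG.

An aggregate with operator $>$ is its own only *side*. The sides of $\mathrm{SUM}[w_1:l_1,\dots,w_n:l_n]\neq b$ are
$$\mathrm{SUM}[w_1:l_1,\dots,w_n:l_n]>b\qquad\text{and}\qquad\mathrm{SUM}[-w_1:l_1,\dots,-w_n:l_n]>-b .$$
From a side $A_1$ of $A$ we form two aggregates. In both, the bound is increased by the absolute values of all negative weights.

- In $A_1^0$, an element $w:l$ becomes $w:{\sim}{\sim}l$ if $w\ge0$, and $-w:{\sim}l$ otherwise.
- In $A_1^+$, an element $w:l$ is kept if $w\ge0$. Otherwise it becomes $-w:p^F_A$ if $l$ is an input atom $p$, and $-w:{\sim}l$ if not.

The evaluating part consists of the at most four rules
$$\mathit{aux}_A\leftarrow A_1^0\wedge A_2^+\qquad\text{for all sides }A_1,A_2\text{ of }A. \tag{1}$$

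Fix a program $\Pi$. Let $\Phi$ be an aggregate-free program that contains all flags for $\mathit{Ag}(\Pi)$ and no atom $\mathit{aux}_A$. We assume that its input atoms occur in $\Pi$, and that only input atoms are negated in it. Let $\mathit{Aux}$ be its set of auxiliary atoms, and let $\Phi^I$ result from replacing its negated literals by their truth values in $I$. Given $J\subseteq I$, call a set of atoms *intact* if it is disjoint from $I\setminus J$.

We say that $\Phi$ is *adequate* if the following conditions hold for all $J\subseteq I\subseteq\mathit{At}(\Pi)$.

- **(F1)** Every model of $\Phi^I$ with input part $I$ includes $\mathit{Aux}$.
- **(F2)** Every model of $\Phi^I$ with input part $J$ contains $p_A^F$ for all $A\in\mathit{Ag}(\Pi)$ and $p\in\mathit{At}(A)\setminus J$.
- **(F3)** Some model of $\Phi^I$ with input part $J$ contains no flag $p^F_A$ such that $p\in J$ and $\mathit{At}(A)$ is not intact.

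### 3.2 Sharing by pairs of atoms

Let $\ell\ge1$. The scheme $R_\ell$ splits $\mathit{At}(A)$, in the order of indices, into blocks of $\ell$ atoms, the last of which may be smaller. Besides (1), the module contains the following rules for all blocks $Y$, all $p\in Y$, and all $q\in Y\setminus\{p\}$:
$$\mathit{ok}_p\leftarrow p\qquad \mathit{ok}_p\leftarrow{\sim}p\qquad \mathit{ok}_A\leftarrow\textstyle\bigwedge_{x\in\mathit{At}(A)}\mathit{ok}_x \tag{2}$$
$$p\vee f_{p,q}\leftarrow\qquad f_{p,q}\leftarrow\mathit{ok}_q \tag{3}$$
$$u_{A,Y}\vee g_{A,Y}\leftarrow\qquad u_{A,Y}\leftarrow\mathit{ok}_A\qquad g_{A,Y}\leftarrow\mathit{ok}_A\qquad p\leftarrow u_{A,Y}\wedge{\sim}{\sim}p \tag{4}$$
$$p_A^F\leftarrow{\sim}p\qquad p^F_A\leftarrow g_{A,Y}\wedge\textstyle\bigwedge_{x\in Y\setminus\{p\}}f_{p,x} \tag{5}$$
If there is only one block, (4) is replaced by the fact $g_{A,Y}\leftarrow$.

Intuitively, $f_{p,q}$ reliably represents the falsity of $p$ as long as $q$ has been dropped. The rules in (3) do not mention $A$ and are thus shared. They suffice for a block in which some atom has been dropped. An intact block is handled by the single private disjunction in (4).

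**Example 3.** Consider $R_2[\Pi_1]$ with $I=\{p,q,z\}$ and $J=\{q,z\}$. Since $p$ has been dropped, $\mathit{ok}_p$ and $f_{q,p}$ can remain false. So can $q^F_{A_1}$ and $\mathit{aux}_{A_1}$, although $q^F_{A_2}$ is true. Unlike in Example 2, $J$ extends to a model of the reduct. ■

### 3.3 Sharing by single atoms

One flag per atom is enough if saturation waits until all aggregated atoms of the program are known to be intact. A module does not know these atoms. It can, however, contribute its share of a tree that computes the required conjunction.

Let the *name* $\nu(p_i)$ be the binary representation of $i$, preceded by $\lfloor\log i\rfloor$ zeros. No name is a prefix of another (Elias 1975). The scheme $R_{\mathrm{tree}}$ uses the same flag $p^F$ for all aggregates. Besides (1), its module for $A$ contains the following rules for all $p\in\mathit{At}(A)$, where $\epsilon$ is the empty string:
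$$p\vee p^F\leftarrow\qquad p^F\leftarrow\mathit{ok}_\epsilon\qquad\mathit{ok}_{\nu(p)}\leftarrow p\qquad\mathit{ok}_{\nu(p)}\leftarrow{\sim}p \tag{6}$$
$$\mathit{on}_v\leftarrow\qquad\text{for all nonempty prefixes $v$ of }\nu(p) \tag{7}$$
$$\mathit{ok}_v\leftarrow\mathit{ok}_{v0}\wedge\mathit{ok}_{v1}\qquad\mathit{ok}_{v0}\leftarrow{\sim}\mathit{on}_{v0}\qquad\mathit{ok}_{v1}\leftarrow{\sim}\mathit{on}_{v1} \tag{8}$$
In (8), $v$ ranges over the proper prefixes of $\nu(p)$. The last two rules close the branches to which no module contributes.

**Example 4.** In $\Pi_1$, let $p=p_1$ and $q=p_2$, with names $1$ and $010$. For $I$ and $J$ as in Example 3, $\mathit{ok}_1$ can remain false, and so can $\mathit{ok}_\epsilon$ and $q^F$. The atom $\mathit{aux}_{A_2}$ is derived from $q$, but this no longer affects $q^F$. ■

### 3.4 Properties

The correctness of both schemes rests on the following lemma.

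**Lemma 1.** *Let $\Phi$ be adequate for $\Pi$. Obtain $\Pi'$ from $\Pi$ by replacing each aggregate $A$ by $\mathit{aux}_A$, and by adding $\Phi$ and the rules (1). Then $\Pi\equiv_{\mathit{At}(\Pi)}\Pi'$.*

**Theorem 1.** *The schemes $R_\ell$ and $R_{\mathrm{tree}}$ are faithful and computable in polynomial time. Let $\Pi$ have $M$ aggregates, each with at most $n$ elements, over $p_1,\dots,p_N$, where $N\ge2$.*

1. *The modules of $R_\ell$ have size $O(n\min(\ell,n))$, and $d(R_\ell[\Pi])\le d(\Pi)+N(N-1)+2Mn/\ell$. The last term can be omitted if $\ell\ge n$.*
2. *The modules of $R_{\mathrm{tree}}$ have size $O(n\log N)$, and $d(R_{\mathrm{tree}}[\Pi])\le d(\Pi)+N$.*

The size of a module is what must be emitted for one aggregate without knowledge of the others. After duplicate rules are merged, $R_{\mathrm{tree}}[\Pi]$ has size only $O(\|\Pi\|+N)$. Likewise, a translator that sees the whole program can replace the tree by one long conjunction. The trade-off established next is therefore a price of modularity.

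### 3.5 Limits of sharing

Let $\Omega:=\{p_1,\dots,p_N\}$ and $\gamma:=2\cdot10^5$.

**Theorem 2.** *Let $c,t,n,N,M$ be positive integers such that*
$$n\ge\gamma ct^2,\qquad N\ge n^{16},\qquad c\le\tfrac1{16}\log N,\qquad M\le N^t .$$
*Let $R$ be a faithful scheme with $\|R(A)\|\le cn$ for all aggregates $A$ of the form $\mathrm{COUNT}[X]\ne b$, where $X\subseteq\Omega$, $|X|=n$ and $0\le b\le n$. Then there is a program $\Pi$ without disjunction and negation, containing at most $M$ aggregates, all of this form, such that*
$$d(R[\Pi])\ \ge\ \frac{Mn}{\gamma ct^2}.$$

The proof shows that a disjunctive rule occurring in many modules carries information on only a few atoms of a typical aggregate. A small module has too few rules to relate most pairs of its atoms. It must then spend rarely shared disjunctions on a large set of unrelated atoms.

For the four lemmas below, assume the hypotheses of Theorem 2 and let
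$$s:=cn,\qquad j:=4t+8,\qquad k:=\lfloor n/(10^4ct^2)\rfloor .$$
Note that $j\le12t$, $k\ge20$, and $n\le s\le n^2$. For an $n$-element set $X\subseteq\Omega$, let $A_X$ be $\mathrm{COUNT}[X]\neq n-k$. Choose distinct input atoms $h_X\notin\Omega$, and put
$$P_X:=R(A_X),\qquad Q_X:=P_X\cup\{h_X\leftarrow\mathit{aux}_{A_X}\}.$$
A nonempty family of sets is *$\theta$-spread* if every set $Y$ is included in at most a fraction $\theta^{|Y|}$ of its members.

The first lemma extracts all that is needed from faithfulness. The set $J_U$ describes how the modules jointly respond when the atoms in $U$ are dropped.

**Lemma 2.** *There are a nonempty family $\mathcal E$ of $n$-element subsets of $\Omega$, a set $K\subseteq\Omega$, a set $I$ of atoms, and sets $J_U\subseteq I$ for all $U\subseteq\Omega$, such that the following hold for all $X\in\mathcal E$.*

- *(a) $J_U\models F(I,Q_X)$ and $J_U\cap\Omega=\Omega\setminus U$. If $|U\cap X|=k$, then $h_X\notin J_U$.*
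- *(b) If $U\cap X=\emptyset$, then $I\cap\mathit{At}(Q_X)\subseteq J_U$.*
- *(c) No model $J\subseteq I$ of $F(I,Q_X)$ has $h_X\notin J$ and $|X\setminus J|>k$.*
- *(d) $K\subseteq X$ and $|K|\le n/3$, and the family $\{X'\setminus K\mid X'\in\mathcal E\}$ is $N^{-3/4}$-spread.*

The sets $J_U$ may depend on $U$ in an arbitrary way. The next lemma limits what a few of their atoms can reveal. The *distance* of two distributions is their total variation distance.

**Lemma 3.** *Let $\mathcal F$ be a $\theta$-spread family of subsets of a finite set $\Omega'$, each with at most $n$ elements, where $2sn\theta\le1/4$. Let $\varphi$ be a function on the subsets of $\Omega'$ with at most $2^s$ values, and let $U\subseteq\Omega'$ be uniformly random. Then there is $X\in\mathcal F$ such that, for every $W\subseteq X$, conditioning on $U\cap X=W$ changes the distribution of $\varphi(U)$ by a distance of at most $2^{-s}+4\sqrt{2sn\theta}$.*

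Call a disjunctive rule *common* if it belongs to $P_X$ for more than a fraction $1/M$ of the sets $X\in\mathcal E$, and *rare* otherwise. For a set $\Gamma$ of rules and $W\subseteq X$, let $\mu_\Gamma(X,W)$ be the distribution of $J_U\cap\mathit{At}(\Gamma)$ when $U$ is uniform among the subsets of $\Omega$ with $U\cap X=W$.

A set $Z\subseteq X\setminus K$ is a *support* of $(\Gamma,W)$ in $X$ if $\mu_\Gamma(X,W\cup W')$ and $\mu_\Gamma(X,W)$ have distance at most $1/(4s)$ for all $W'\subseteq X\setminus(K\cup Z)$. Call $X$ *regular* if $(\Gamma,W)$ has a support in $X$ with at most $j(|\Gamma|+|W|)$ atoms whenever $\Gamma$ is a set of common rules of $P_X$, $W\subseteq X\setminus K$, and $|\Gamma|+|W|\ge1$.

**Lemma 4.** *At least half of the members of $\mathcal E$ are regular.*

**Lemma 5.** *If $X\in\mathcal E$ is regular, the rare rules of $P_X$ have disjunction cost at least $k+1$.*

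Theorem 2 follows by sampling $M$ members of $\mathcal E$. Together with Theorem 1, it gives the trade-off announced in the introduction.

Consider the faithful schemes whose modules have size at most $cn$ for all aggregates with $n$ elements over $\Omega$. For each of them, take the largest value of $d(R[\Pi])$ over the non-disjunctive programs $\Pi$ having at most $M$ aggregates, all of this kind. Let $D(c)$ be the least of these values.

**Corollary 1.** *For every integer $t\ge2$, there are constants $c_0$ and $\varepsilon>0$ such that the following hold whenever $n\ge2$, $N\ge n^{16}$ and $N^2\le M\le N^t$.*

1. *$D(c)=\Theta(Mn/c)$ for all integers $c$ with $c_0\le c\le\varepsilon\min(n,\log N)$. The hidden constants depend only on $t$.*
2. *$D(c)\le N^2$ if $c\ge c_0n$, and $D(c)\le N$ if $c\ge c_0\log N$.*

## 4 Related work

The closest work is that of AFG, from which the splitting of $\neq$ into two sides and the replacement of negative weights by flags are taken. Their refined rewriting avoids disjunction for atoms outside the component of an aggregate. It inspects the whole program and is thus not a scheme. On the programs of Theorem 2, where every aggregated atom is recursive, it also introduces $n$ disjunctive rules per aggregate.

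Alviano (2016) gives a further treatment of non-convex recursive aggregates. Alviano and Faber (2014) compile generalized atoms in disjunctive normal form, and Redl (2019) inlines external atoms by saturation. The last two works introduce new atoms for each compiled construct. We are not aware of an earlier lower bound that relates the size of modules to the disjunctions they can share.

Saturation is due to Eiter and Gottlob (1995). Triggering it by a test that no atom has been dropped is familiar from meta-encodings of minimality checks (Eiter and Polleres 2006; Gebser et al. 2011). Section 3.3 shows how to assemble such a test from independent modules. The notion of modularity of Janhunen (2006) is stricter than ours, as it keeps the hidden atoms of different modules apart. It thereby excludes the sharing studied here.

Closure of the models of reducts under intersection was used by Eiter et al. (2004) to characterize when disjunction can be eliminated. The last step of Lemma 5 applies this idea after fixing one head atom in each rare rule. Fichte and Szeider (2015) study the distance of a given program from normality, but not the disjunction introduced by a rewriting.

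The probabilistic tools come from other fields. Passing to a maximal frequent subset in order to obtain a spread family is a step in Alweiss et al. (2021) and in the spread approximations of Kupavskii and Zakharov (2024). Lemma 3 is in the spirit of the uniform marginals lemma of Göös et al. (2017). Its proof uses the inequality of Bonami (1970), which is the only external result needed for Theorems 1 and 2.

## 5 Conclusion

Recursive aggregates can share their disjunctions without giving up independent rewriting, but only at the expense of larger modules. For $N\ge n^{16}$ atoms and between $N^2$ and polynomially many aggregates, the best saving is proportional to the growth of the modules. This holds up to size $\Theta(n\min(n,\log N))$, beyond which the number of aggregates no longer matters. Among schemes of linear size, the rewriting of AFG is optimal up to a constant factor in this range.

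It remains open whether the lower bound extends to $N$ close to $n$, or to translations that also rewrite aggregate-free rules. Moreover, fewer disjunctions need not mean faster solving. In particular, $R_{\mathrm{tree}}$ can merge components of the dependency graph, and its practical value would have to be assessed by experiments.

## Appendix A Proofs

### Proof of Lemma 1

Let $J'\subseteq I'$ be sets of atoms with input parts $J\subseteq I$, and let $A_1$ be a side of $A$. Penalizing a true literal by $|w|$ is the same as rewarding its falsity by $|w|$ and raising the bound by $|w|$. Hence $A_1^0$ and $F(I',A_1^0)$ have the truth value that $A_1$ has in $I$. For the same reason:

(†) If $J'$ contains $p^F_A$ for all $p\in\mathit{At}(A)\setminus J$, then $J\models F(I,A_1)$ implies $J'\models F(I',A_1^+)$. If $J'$ contains no other flag of $A$, the converse holds as well.

Taking $J'=I'$, we see that if $\mathit{Aux}\subseteq I'$, some rule (1) for $A$ has a true body in $I'$ exactly when $I\models A$. Note also that a subset of $I'$ satisfies $F(I',\Phi)$ if and only if it satisfies $\Phi^I$, because the bodies of the rules missing from the reduct are false in all such subsets.

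For $I\subseteq\mathit{At}(\Pi)$, put
$$\mathit{ext}(I):=I\cup\mathit{Aux}\cup\{\mathit{aux}_A\mid A\in\mathit{Ag}(\Pi),\ I\models A\}.$$
A stable model of $\Pi'$ with input part $I$ includes $\mathit{Aux}$ by (F1). Each of its atoms is in the head of a rule with a true body, so it equals $\mathit{ext}(I)$. By (F1) and by (F3) for $J=I$, we have $\mathit{ext}(I)\models\Phi$. Thus $\mathit{ext}(I)\models\Pi'$ if and only if $I\models\Pi$. Assume that this is the case, and let $I':=\mathit{ext}(I)$. It remains to show that $I$ is stable if and only if $I'$ is.

Let $J\subsetneq I$ satisfy $F(I,\Pi)$. Take the model from (F3), restricted to $J\cup\mathit{Aux}$, and add $\mathit{aux}_A$ whenever $I\models A$ and $J\models F(I,A)$. The resulting set $J'\subsetneq I'$ satisfies the reducts of $\Phi$ and of the rules stemming from $\Pi$.

Suppose that a rule (1) for $A$ is in the reduct and $\mathit{aux}_A\notin J'$. Then $I\models A$ and $J\not\models F(I,A)$, so $\mathit{At}(A)$ is not intact. By (F2) and (F3), $J'$ contains exactly the flags $p^F_A$ with $p\notin J$. By (†), the body of the rule is false in $J'$. Hence $J'\models F(I',\Pi')$.

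Conversely, let $J'\subsetneq I'$ satisfy $F(I',\Pi')$, and let $J$ be its input part. Suppose that $I\models A$ and $J\models F(I,A)$. Choose sides $A_1,A_2$ with $I\models A_1$ and $J\models F(I,A_2)$. By (F2) and (†), $J'\models F(I',A_2^+)$, and by monotonicity $I'\models A_2^+$. So the corresponding rule (1) is in the reduct, and $\mathit{aux}_A\in J'$. It follows that $J\models F(I,\Pi)$. If $J=I$, the same observation and (F1) would give $J'=I'$. Therefore $J\subsetneq I$. ∎

### Proof of Theorem 1

The bounds on size and time are immediate, since the names of $p_1,\dots,p_N$ have length at most $2\log N+1$. In $R_\ell[\Pi]$, there are at most $N(N-1)$ disjunctive rules (3). An aggregate contributes disjunctive rules (4) only if it has more than $\ell$ atoms, and then at most $\lceil n/\ell\rceil\le2n/\ell$ of them. In $R_{\mathrm{tree}}[\Pi]$, there are at most $N$ disjunctive rules (6). By Lemma 1, it remains to check adequacy.

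*The scheme $R_\ell$.* For (F1), the rules (2) derive all atoms $\mathit{ok}_p$ and $\mathit{ok}_A$. The remaining auxiliary atoms then follow by (3)–(5).

For (F2), the case $p\notin I$ is covered by the first rule in (5). If $p\in I\setminus J$, then $u_{A,Y}$ is false by the last rule in (4), so $g_{A,Y}$ is true; for a single block, it is a fact. All $f_{p,q}$ are true by (3), and (5) yields $p^F_A$.

For (F3), extend $J$ by the following atoms:

- $\mathit{ok}_p$, $\mathit{ok}_A$ and $u_{A,Y}$, if $\{p\}$, $\mathit{At}(A)$ and $Y$, respectively, is intact;
- $f_{p,q}$, if $p\notin J$ or $\{q\}$ is intact;
- $g_{A,Y}$, if $Y$ is not intact or $\mathit{At}(A)$ is intact;
- $p^F_A$, if $p\notin J$ or $\mathit{At}(A)$ is intact.

The rules (2)–(4), the fact used for a single block, and the first rule in (5) hold by inspection. For the second rule in (5), suppose that $p\in J$ and $\mathit{At}(A)$ is not intact. If $Y$ is intact, then $g_{A,Y}$ is false. Otherwise $Y$ contains some $q\in I\setminus J$, which differs from $p$, and $f_{p,q}$ is false. In both cases the body is false.

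*The scheme $R_{\mathrm{tree}}$.* Each atom $\mathit{on}_v$ is either a fact or occurs in no head. We may therefore replace the literals ${\sim}\mathit{on}_v$ by their truth values and disregard the facts (7).

For (F1), all atoms $\mathit{ok}_v$ are derived by induction from the leaves of the tree, and the flags follow. Condition (F2) holds by the disjunction in (6). For (F3), extend $J$ by $\mathit{ok}_v$ unless $v$ is a prefix of the name of an aggregated atom in $I\setminus J$. Further add $p^F$ if $p\notin J$ or $\mathit{ok}_\epsilon$ has been added. Since no name is a prefix of another, this set satisfies (6) and (8). It omits $\mathit{ok}_\epsilon$ as soon as some $\mathit{At}(A)$ is not intact, as required. ∎

### Proof of Lemma 2

*One aggregate.* For an $n$-element set $X\subseteq\Omega$, let $\Pi_X$ consist of the rules
$$h_X\leftarrow A_X,\qquad p\leftarrow h_X\quad(p\in X),\qquad h_X\leftarrow\textstyle\bigwedge W\quad(W\subseteq X,\ |W|=n-k).$$
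The set $X\cup\{h_X\}$ is a model in which all bodies are true. Every model of its reduct contains $h_X$, by the first or the last kind of rule, and hence includes $X$. So $X\cup\{h_X\}$ is stable. By faithfulness, $R[\Pi_X]$ has a stable model $I_X=X\cup\{h_X\}\cup G_X$, where $G_X$ consists of auxiliary atoms of $P_X$.

Let $J\subseteq I_X$ be a model of $F(I_X,Q_X)$. Suppose that $X\cup\{h_X\}\subseteq J$, or that $h_X\notin J$ and $|X\setminus J|>k$. In both cases $J$ satisfies the other rules of $R[\Pi_X]$, so $J=I_X$ by stability. Consequently:

(∗) A model $J\subseteq I_X$ of $F(I_X,Q_X)$ that includes $X\cup\{h_X\}$ equals $I_X$, and no such model has $h_X\notin J$ and $|X\setminus J|>k$.

*Many aggregates.* Choose a uniformly random set $G$ of auxiliary atoms of the programs $P_X$. For each $X$, we have $G\cap\mathit{At}(P_X)=G_X$ with probability at least $2^{-s}$. Fix $G$ such that the family $\mathcal E_0$ of these sets $X$ has at least $2^{-s}\binom Nn$ members. Put
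$$\Omega^+:=\Omega\cup\{h_X\mid X\in\mathcal E_0\},\qquad I:=\Omega^+\cup\textstyle\bigcup_{X\in\mathcal E_0}G_X .$$
For $X\in\mathcal E_0$, the sets $I$ and $I_X$ agree on $\mathit{At}(Q_X)$. Hence $I\models Q_X$ and $F(I,Q_X)=F(I_X,Q_X)$. Applying (∗) to $J\cap I_X$ gives (c).

Let $J_\emptyset:=I$. For nonempty $U\subseteq\Omega$, put
$$U^+:=U\cup\{h_X\mid X\in\mathcal E_0,\ |U\cap X|=k\}.$$
Let $\Pi_U$ consist of the rules $h_X\leftarrow A_X$ for $X\in\mathcal E_0$, the facts in $\Omega^+\setminus U^+$, and the rules $x\leftarrow y$ for all $x,y\in U^+$. The set $\Omega^+\setminus U^+$ satisfies $F(\Omega^+,\Pi_U)$, so $\Omega^+$ is not a stable model of $\Pi_U$. By faithfulness, the model $I$ of $R[\Pi_U]$ is not stable either. Let $J_U\subsetneq I$ satisfy its reduct.

The input part of $J_U$ is $\Omega^+$ or $\Omega^+\setminus U^+$. In the first case, (∗) would give $J_U=I$. So the second case applies, which proves (a). If $U\cap X=\emptyset$, then $X\cup\{h_X\}\subseteq J_U$, and (∗) gives (b).

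*Spreadness.* Let $K\subseteq\Omega$ be inclusion-maximal among the sets included in at least a fraction $N^{-3|K|/4}$ of the members of $\mathcal E_0$. The empty set qualifies, so $K$ exists. Let $\mathcal E:=\{X\in\mathcal E_0\mid K\subseteq X\}$. By maximality, the sets $X\setminus K$ with $X\in\mathcal E$ form an $N^{-3/4}$-spread family. Moreover, since $2^c\le N^{1/16}$ and $n\le N^{1/16}$,
$$N^{-3|K|/4}\le2^s(n/N)^{|K|}\le N^{(n-15|K|)/16}.$$
This yields $|K|\le n/3$, and (d) follows. ∎

### Proof of Lemma 3

For a real function $g$ on the subsets of $\Omega'$, write $\hat g(Y):=\mathbb E[g(U)(-1)^{|U\cap Y|}]$. Bonami's inequality (see O'Donnell 2014, Chapter 9) states that, for $0\le\lambda\le1$,
$$\sum_Y\lambda^{|Y|}\hat g(Y)^2\le\big(\mathbb E\,|g(U)|^{1+\lambda}\big)^{2/(1+\lambda)} .$$

Let $\alpha_v:=\Pr[\varphi(U)=v]$, and call $v$ *frequent* if $\alpha_v\ge2^{-2s}$. The other values have total probability at most $2^{-s}$. For a frequent $v$, let $g_v$ be the indicator function of $\varphi(U)=v$, divided by $\alpha_v$. With $\lambda:=1/(2s)$, the right-hand side for $g_v$ is at most $\alpha_v^{-2\lambda}\le4$. Hence
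$$\sum_{|Y|=i}\hat g_v(Y)^2\le4(2s)^i\qquad\text{for all }i.$$

Put $\Delta_v(X):=\sum_{\emptyset\neq Y\subseteq X}|\hat g_v(Y)|$, and let $X$ be uniform in $\mathcal F$. The set $X$ has at most $n^i$ subsets with $i$ elements, and it includes a given such set with probability at most $\theta^i$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\Delta_v(X)\le\sum_{i\ge1}\sqrt{n^i\cdot\theta^i\cdot4(2s)^i}\le4\sqrt{2sn\theta}.$$
So some $X\in\mathcal F$ satisfies $\sum_v\alpha_v\Delta_v(X)\le4\sqrt{2sn\theta}$, where the sum ranges over the frequent values. For every $W\subseteq X$ and every frequent $v$, we have $\hat g_v(\emptyset)=1$ and
$$\Pr[\varphi(U)=v\mid U\cap X=W]=\alpha_v\sum_{Y\subseteq X}\hat g_v(Y)(-1)^{|W\cap Y|}\ge\alpha_v\,(1-\Delta_v(X)).$$
The distance in question is the total probability lost by the values whose probability decreases. It is therefore at most $2^{-s}+4\sqrt{2sn\theta}$. ∎

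### Proof of Lemma 4

Let $\theta:=N^{-1/2}\le n^{-8}$. Since $\gamma\le n\le s\le n^2$, we have $2sn\theta\le1/4$ and $2^{-s}\le1/(16s)$. Furthermore,
$$16s\cdot4\sqrt{2sn\theta}=64\sqrt{2s^3n\theta}\le64\sqrt{2/n}\le1 .$$
So the bound of Lemma 3 is at most $1/(8s)$.

Fix a set $\Gamma$ of common rules and $W\subseteq\Omega\setminus K$ with $m:=|\Gamma|+|W|\ge1$. Let $\mathcal B$ consist of those $X\in\mathcal E$ with $\Gamma\subseteq P_X$ and $W\subseteq X$ in which $(\Gamma,W)$ has no support with at most $jm$ atoms. We claim that $\beta:=|\mathcal B|/|\mathcal E|$ is less than $N^{-jm/4}$.

Suppose otherwise. Let $Z\subseteq\Omega\setminus K$ be inclusion-maximal among the sets included in at least a fraction $\theta^{|Z|}$ of the members of $\mathcal B$. By Lemma 2(d), $\beta\,\theta^{|Z|}\le N^{-3|Z|/4}$, and thus $|Z|\le jm$. By maximality, $W\subseteq Z$, and the family
$$\mathcal F:=\{X\setminus(K\cup Z)\mid X\in\mathcal B,\ Z\subseteq X\}$$
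is $\theta$-spread.

On the subsets $U'$ of $\Omega':=\Omega\setminus(K\cup Z)$, define $\varphi(U'):=J_{U'\cup W}\cap\mathit{At}(\Gamma)$. As $\Gamma$ is part of a module of size at most $s$, this function has at most $2^s$ values. For $X\in\mathcal B$ with $Z\subseteq X$, conditioning $\varphi(U')$ on $U'\cap X=W'$ gives exactly $\mu_\Gamma(X,W\cup W')$.

By Lemma 3, there is such an $X$ for which all these distributions are within distance $1/(8s)$ of a single distribution. They are then within distance $1/(4s)$ of the one for $W'=\emptyset$. So $Z$ is a support of $(\Gamma,W)$ in $X$, which contradicts $X\in\mathcal B$. This proves the claim.

Each $P_X$ has at most $s$ disjunctive rules, so there are at most $sM$ common rules. For a given $m$, the number of pairs $(\Gamma,W)$ is thus at most $(sM+N)^m\le N^{(t+1)m}$. Since $j/4=t+2$, the fraction of members of $\mathcal E$ that are not regular is at most $\sum_{m\ge1}N^{-m}\le1/2$. ∎

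### Proof of Lemma 5

Throughout this proof, common and rare rules are those of $P_X$.

*Small supports.* For each common rule $r$, fix a support $Z_r$ of $(\{r\},\emptyset)$ with $|Z_r|\le j$. Say that $U$ *saturates* $r$ if $J_U\cap\mathit{At}(r)=I\cap\mathit{At}(r)$. By Lemma 2(b), every $U$ disjoint from $X$ saturates $r$. Hence, if $W\subseteq X\setminus K$ is disjoint from $Z_r$, a uniform $U$ with $U\cap X=W$ saturates $r$ with probability at least $1-1/(4s)$.

The sets $Z_r$ have total size at most $jcn$, so at most $n/6$ atoms belong to more than $6cj$ of them. Let $L$ consist of the other atoms of $X\setminus K$. Then $|L|\ge n/2$.

For a $k$-element set $W\subseteq L$, let $\Gamma_W$ be the set of common rules $r$ with $Z_r\cap W\neq\emptyset$. Then $|\Gamma_W|\le6cjk$. By regularity, $(\Gamma_W,W)$ has a support $Z_W$ with
$$|Z_W|\le j(6cjk+k)\le7cj^2k\le n/9 .$$

*A set of unrelated atoms.* Choose $W$ uniformly, and then draw $k$ further atoms from $L\setminus W$ without replacement. Let $T$ be the set of all $2k$ atoms. At each draw, at least $|L|-2k\ge4n/9$ atoms are available. So all draws avoid $Z_W$ with probability at least $(3/4)^k$.

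Given $T$, the set $W$ is uniform among its $k$-element subsets. Hence we can fix $T$ such that the family
$$\mathcal W:=\{W\subseteq T\mid |W|=k,\ (T\setminus W)\cap Z_W=\emptyset\}$$
has at least
$$(3/4)^k\binom{2k}{k}\ge\frac{3^k}{2k+1}\ge2^{k+2}$$
members. The last inequality holds because $k\ge20$.

*Aligning the common rules.* Let $W\in\mathcal W$. Call $U$ *good for $W$* if $U\cap X=W$ and $U$ saturates all common rules outside $\Gamma_W$. There are at most $s$ such rules, so a uniform $U$ with $U\cap X=W$ is good with probability at least $3/4$.

Consider the set of values that $J_U\cap\mathit{At}(\Gamma_W)$ takes on the sets $U$ good for $W$. It has probability at least $3/4$ under $\mu_{\Gamma_W}(X,W)$. Since $T\setminus W$ avoids the support $Z_W$, it has probability at least $1/2$ under $\mu_{\Gamma_W}(X,T)$.

By averaging, there is a single set $U^*$ with $U^*\cap X=T$ that has the following property. For at least $2^{k+1}$ sets $W\in\mathcal W$, some $U_W$ is good for $W$ and satisfies
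$$J_{U_W}\cap\mathit{At}(\Gamma_W)=J_{U^*}\cap\mathit{At}(\Gamma_W).$$
From now on, consider only these sets $W$, and write $J^W:=J_{U_W}$.

For each common rule $r$, the set $J^W\cap\mathit{At}(r)$ is either $J_{U^*}\cap\mathit{At}(r)$ or its superset $I\cap\mathit{At}(r)$. Therefore, on the atoms of $r$, any intersection $J^W\cap J^{W'}$ coincides with $J^W$ or with $J^{W'}$.

*Counting the rare rules.* For each $W$ and each rare rule $r$, select an atom of $H(r)$, taking one from $J^W$ whenever possible. Suppose that two sets $W\neq W'$ make the same selections. We show that $J:=J^W\cap J^{W'}$ satisfies $F(I,Q_X)$, using that both $J^W$ and $J^{W'}$ do so by Lemma 2(a).

The common rules in the reduct hold in $J$ by the preceding paragraph. Take any other rule of the reduct whose body is true in $J$. By monotonicity, the body is true in $J^W$ and in $J^{W'}$, so both sets meet the head. If the rule is not disjunctive, its only head atom belongs to $J$. If it is rare, the selected atom belongs to $J$.

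By Lemma 2(a), however, $h_X\notin J$, and $X\setminus J=W\cup W'$ has more than $k$ atoms. This contradicts Lemma 2(c). So different sets $W$ make different selections. The product of $|H(r)|$ over the rare rules is thus at least $2^{k+1}$. ∎

### Proof of Theorem 2

Draw $X_1,\dots,X_M$ independently and uniformly from $\mathcal E$. A rare rule $r$ belongs to $P_X$ for a fraction $\pi_r\le1/M$ of the members of $\mathcal E$. It therefore occurs in $\bigcup_iP_{X_i}$ with probability $1-(1-\pi_r)^M\ge M\pi_r/2$.

The sum $\sum_{r\text{ rare}}\pi_r\log|H(r)|$ is the average cost of the rare rules of $P_X$ over $X\in\mathcal E$. By Lemmas 4 and 5, it is at least $(k+1)/2$. Hence
$$\mathbb E\ d\Big(\bigcup_iP_{X_i}\Big)\ \ge\ \frac{M(k+1)}4\ \ge\ \frac{Mn}{\gamma ct^2}.$$
Fix a sample that attains this bound, and take an input atom $h\notin\Omega$. Let $\Pi$ consist of the rules $h\leftarrow A_{X_i}$ for $1\le i\le M$ and $p\leftarrow h$ for $p\in\Omega$. Then $R[\Pi]$ includes every $P_{X_i}$, and the claim follows. ∎

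### Proof of Corollary 1

By Theorem 1, there is an integer $c_0$ such that the modules of $R_\ell$ have size at most $c_0n\ell$, and those of $R_{\mathrm{tree}}$ have size at most $c_0n\log N$. The second claim follows by using $R_n$ and $R_{\mathrm{tree}}$.

For the first claim, let $\varepsilon:=1/(\gamma t^2)$. The hypotheses of Theorem 2 then hold, so $D(c)\ge Mn/(\gamma ct^2)$. For the upper bound, take $\ell:=\lfloor c/c_0\rfloor\ge c/(2c_0)$. Since $N^2\le M\le Mn/c$, Theorem 1 gives
$$D(c)\le N^2+2Mn/\ell\le(1+4c_0)\,Mn/c .\qquad∎$$
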